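# The Price of Gain in Annealing Ridge Superpositions

Claude

*Autonomous unpublished manuscript*

Abstract— **We show that a standard normal density on $\mathbb R^d$, tilted with gain $\gamma$ by an average of $n$ ridge functions of uniformly bounded variation with well spread directions, can be approximately sampled in time $\mathrm{poly}(n,d)\,e^{O(\gamma^4/d^3)}$. For $\gamma\le d$ the exponent is best possible in the worst case, already for $\tanh$, assuming the randomized Gap Exponential Time Hypothesis. The sampler rests on dimension-free Brascamp–Lieb and log-Sobolev inequalities for superpositions whose terms have small mean square slope.**

## I. INTRODUCTION

Let $f_1,\dots,f_n$ be functions of one variable, let $x_1,\dots,x_n$ be nonzero vectors in $\mathbb R^d$, and form

$$L(w)=\frac1n\sum_{i=1}^n f_i(x_i\cdot w),\qquad p_\gamma(w)\propto e^{\gamma L(w)}p_0(w),\tag{1}$$

where $p_0$ is the standard normal density. Barron and Luo [1] proposed to maximize $L$ approximately by sampling from $p_\gamma$ while raising the gain $\gamma$. They showed that a gain of order $d\log d$ suffices, and they derived the equation for a drift modifier that makes a diffusion follow these densities. They left open whether the ridge structure, possibly with auxiliary variables, lets this be done efficiently. Behind that question lies a more basic one, which we take up here: what does it cost to reach a given gain, by any method?

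The leading case is the correlation of a sigmoid with labels,

$$L(w)=\frac1n\sum_{i=1}^n y_i\,\psi(x_i\cdot w),\qquad y_i\in\{-1,+1\},\tag{2}$$

with $\psi=\tanh$ or $\psi=\mathrm{signum}$. Put $\theta_i=x_i/\|x_i\|$ and define the effective dimension

$$D=\Big\|\frac1n\sum_{i=1}^n\theta_i\theta_i^T\Big\|_{op}^{-1},\tag{3}$$

which lies between $1$ and $d$. We call the inputs *standardized* if $\sqrt d\le\|x_i\|\le3\sqrt d$ and $D\ge d/2$. This is the scale of $d$ roughly uncorrelated variables with variances of order one.

For standardized inputs and $\gamma\le d$ we find that the worst-case cost of sampling is, apart from polynomial factors,

$$\exp\{\Theta(\gamma^4/d^3)\}.$$

The upper bound is unconditional and holds for every $n$ and every choice of labels. The lower bound assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH). In particular, gain $d^{3/4}$ is reachable in polynomial time. Gain $d^{3/4+\epsilon}$ is not, and for this it is enough to assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We give corresponding results for sinusoids and for Hölder and Lipschitz terms.

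Earlier tools stop well short of $d^{3/4}$. For $\tanh$ with orthogonal inputs, log-concavity, and with it the Bakry–Émery criterion [2], is lost already at gain 2. Perturbation theorems that use the oscillation [3] or the Lipschitz constant [4], [5], [6] of the whole exponent $\gamma L$ lose a factor exponential in $\gamma$ or $\gamma^2$. Importance sampling from $p_0$, analyzed by the Gaussian Brascamp–Lieb inequality [7], costs $\exp\{O(\gamma^2/d)\}$. That is the best general guarantee we know of, and it is polynomial only up to gain $\sqrt{d\log d}$.

Other results need more structure. Normal auxiliary variables can restore log-concavity, as in [8] and, for wide networks with a uniform $\ell_1$ prior, in [9], but this is governed by second derivatives. Barvinok [10] computes Gaussian integrals under conditions on the Lipschitz constants of terms that each involve few coordinates. Closest to our hypothesis is the work of Cotar and Deuschel [11] on lattice gradient fields, where a small $L_2$ norm of a first derivative substitutes for convexity. Their proof integrates out one side of a bipartite graph. Our directions have no such structure, and $n$ may be arbitrarily larger than $d$.

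The main step is to show that a superposition whose terms each have small mean square slope obeys a Brascamp–Lieb inequality and a log-Sobolev inequality with absolute constants, however large its curvature. The exponent then has a short explanation. With $b=\gamma/d$, a step of height $b$ smoothed over a width $h$ has mean square slope $b^2/h$, so we can afford $h$ of order $b^2$. What smoothing removes has variance of order $db^2h=\gamma^4/d^3$, and importance weights restore it. Conversely, two nearly parallel sigmoids with opposite labels cancel outside a thin wedge. Many such wedges together encode a maximum cut problem whose number of edges is of order $\gamma^4/d^3$.

We use Eldan's stochastic localization [12] in the form given in [13]. The martingale approach to Brascamp–Lieb inequalities follows Lehec [14], and propagating a bound backward along the localization is the trickle-down idea of [15]. The passage from covariance bounds to entropy contraction is from Chen and Eldan [16]. The Gibbs sampler is the proximal sampler of [17], with a rejection step in the manner of [18]. Deriving hardness of sampling from maximum cut follows Sly [19]. The new ingredients are the closed system of estimates in Lemma 5 and the wedge construction of Section VI.

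## II. CONSEQUENCES FOR FITTING RIDGE TERMS

The upper bound, Theorem 1, asks only that the $f_i$ have bounded variation. For any monotone $\psi$ with values in $[-1,1]$, it covers the greedy step $f_i=R_i\psi$ with bounded residuals $R_i$, the least squares terms $f_i=-(y_i-\psi)^2$ with bounded responses, and the classification error.

The spread of the directions can often be arranged by the choice of the normal reference. If $n\ge d$ and every $d$ of the inputs are linearly independent, Forster's theorem [20] gives an invertible $A$ for which the vectors $Ax_i$ have $D=d$. Given this $A$, Theorem 1 applies with $D=d$ to the reference Normal$(0,A^TA)$.

As for optimization, suppose that $\{L\ge L^*\}$ has probability $e^{-s}$ under $p_0$, so that random search needs about $e^s$ draws to reach it. The normalizer of $p_\gamma$ is then at least $e^{\gamma L^*-s}$. Hence one draw from $p_\gamma$ has $L\ge L^*-(s+3)/\gamma$ with probability at least $1-e^{-3}$.

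We also learn about the modifier of [1], a vector field $G$ that solves

$$\nabla\cdot(Gp_\gamma)=(L-\mathbb E_\gamma L)\,p_\gamma.\tag{4}$$

Take (2) with $\psi=\tanh$, standardized inputs and $\gamma\le d^{3/4}/120$. Since $\int(\tanh')^2=4/3$, Proposition 4 below applies to $\gamma L$ itself, with weights $c_i=D/n$. It gives $\mathrm{Var}_\gamma L\le3/D$ and, by linearizing the log-Sobolev inequality, $\mathrm{Var}_\gamma\, g\le2\mathbb E_\gamma\|\nabla g\|^2$. The Riesz representation of the functional $\nabla g\mapsto-\mathrm{Cov}_\gamma(L,g)$ is therefore a weak solution of (4) with $\mathbb E_\gamma\|G\|^2\le6/D$.

So up to this gain a very small modifier exists. At gain $d^{3/4+\epsilon}$, and at gain $d\log d$ (Remark 4), no modifier on any state space yields a polynomial time sampler for all standardized data, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## III. HOW LARGE A GAIN CAN BE AFFORDED?

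In upper bounds we count arithmetic operations, evaluations of elementary functions and of the $f_i$, and normal and uniform draws. Remark 3 addresses precision. Any known lower bound on $D$ may be used in its place.

*Theorem 1:* Suppose each $f_i$ has total variation at most $V$ on $\mathbb R$. For every $\gamma>0$ and $0<\epsilon<1$, one can draw from a distribution within total variation distance $\epsilon$ of $p_\gamma$ using

$$\mathrm{poly}(n,d,1/\epsilon)\,\exp\{C(V\gamma)^4/D^3\}\tag{5}$$

operations, where $C$ is an absolute constant.

In lower bounds we ask much less of the algorithm. A *sampler* is a randomized Turing machine whose output $\hat w$ can be coupled with $w\sim p_\gamma$ so that $\|\hat w-w\|\le1$ with probability at least $1/2$.

We use Gap-ETH [21], [22] in its randomized form. It asserts that, for some $c>0$, no randomized algorithm running in time $2^{cN}$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $cN$ clauses.

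*Theorem 2:* Let $\psi$ be $\tanh$ or signum. There are constants $C,c>0$ with the following property. Let $1\le\gamma(d)\le d$ be integers, computable in time $\mathrm{poly}(d)$, with $\gamma(d+1)\le2\gamma(d)$, and put $\kappa=\gamma^4/d^3$. Consider samplers at gain $\gamma(d)$ for all objectives (2) with rational standardized inputs and $n\le Cd$.

(a) If $\kappa\ge d^{\epsilon}$ for some $\epsilon>0$ and all large $d$, no sampler runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) If $\kappa/\log d\to\infty$, no sampler runs in time $e^{c\kappa}$ unless Gap-ETH fails.

*Remark 1:* Under Gap-ETH, the largest gain reachable in polynomial time on all standardized data is thus of order $(d^3\log d)^{1/4}$.

For other kinds of terms the cost depends on the smoothness of the profiles $\tilde f_i(u)=f_i(\|x_i\|u)$.

*Theorem 3:* (a) Let $0\le\alpha<1$ be rational and suppose $|\tilde f_i(u)-\tilde f_i(u')|\le\min\{1,|u-u'|^\alpha\}$. Then the conclusion of Theorem 1 holds with exponent $2D(30\gamma/D)^{2/(1-\alpha)}$. The conclusions of Theorem 2 hold for this class with

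$$\kappa=d\,(\gamma/d)^{2/(1-\alpha)}$$

and constants depending on $\alpha$, even when $D\ge d/2$, $n\le Cd$ and each $f_i$ is a multiple of $\sin$. For $\alpha=0$ the hard inputs may be taken standardized.

(b) If the $\tilde f_i$ are 1-Lipschitz, bounded or not, then $\mathrm{poly}(n,d,1/\epsilon)$ operations suffice for $\gamma\le D/30$. For some constant $C$, no polynomial time sampler handles all $\gamma\le CD$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

On standardized inputs, then, sinusoids have exponent $\gamma^2/d$ while sigmoids have exponent $\gamma^4/d^3$.

## IV. SUPERPOSITIONS OF SMALL SLOPE

Let $\theta_i$ be unit vectors and $c_i>0$ weights with $\sum_ic_i\theta_i\theta_i^T\preceq I$. Equivalently, for all real $a_i$,

$$\Big\|\sum_ic_ia_i\theta_i\Big\|^2\le\sum_ic_ia_i^2.\tag{6}$$

For a function $q\ge0$ on $\mathbb R$ write $[q]=\sup_a\int_a^{a+1}q(u)\,du$. Let $\phi_i$ be Lipschitz functions, with arbitrary Lipschitz constants, such that

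$$[(\phi_i')^2]\le\beta^2,\qquad\beta=1/30.\tag{7}$$

Put $F(w)=\sum_ic_i\phi_i(\theta_i\cdot w)$. For $t\ge1$ and $z\in\mathbb R^d$ define probability densities

$$\mu_{t,z}(w)\propto\exp\{F(w)+z\cdot w-t\|w\|^2/2\},\qquad\mu=\mu_{1,0}.$$

Throughout, $g_i$ denotes a bounded measurable function of $\theta_i\cdot w$.

*Proposition 4:* Under (6) and (7),

$$\mathrm{Var}_\mu\Big(\sum_ic_ig_i\Big)\le3\sum_ic_i\mathrm{Var}_\mu\, g_i.\tag{8}$$

If $\sup g_i-\inf g_i\le1/3$ for each $i$, then

$$\mathbb E_\mu\exp\Big\{\sum_ic_ig_i\Big\}\le\prod_i\big(\mathbb E_\mu e^{3g_i}\big)^{c_i/3}.\tag{9}$$

For every unit vector $\theta$ and bounded measurable $q\ge0$,

$$\mathbb E_\mu\, q(\theta\cdot w)\le2[q].\tag{10}$$

Finally, for smooth positive $h$ with $\mathbb E_\mu h=1$,

$$\mathbb E_\mu\, h\log h\le\mathbb E_\mu\big(\|\nabla h\|^2/h\big).\tag{11}$$

*Remark 2:* For orthonormal $\theta_i$ the measure is a product, and statements of this kind follow from one dimension. The point is that they persist for dependent terms. Smallness of $\sup|\phi_i|$ could not replace (7), since the same sampler would then apply to the hard sinusoidal examples of Section VI.

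We control two quantities together. Let $K(t)$ be the least constant such that

$$\mathrm{Var}_{t,z}\Big(\sum_ic_ig_i\Big)\le K(t)\sum_ic_i\mathrm{Var}_{t,z}\,g_i$$

for all $z$ and all $(g_i)$. By density it is enough to test bounded Lipschitz $g_i$. Let

$$\Gamma(t)=\sup_z\|\mathrm{Cov}_{t,z}(\nabla F)\|_{op}.$$

Both are suprema of continuous functions of $t$, hence measurable. Both are bounded, since $K\le\sum_ic_i$ by Cauchy–Schwarz and $\nabla F$ is bounded.

*Lemma 5:* Fix $t\ge1$ and $z$, take moments under $\mu_{t,z}$, and write $K=K(t)$, $\Gamma=\Gamma(t)$. For unit vectors $\theta$, bounded $q\ge0$ and bounded Lipschitz $g_i$,

$$t\,\mathrm{Var}(\theta\cdot w)\le1+\sqrt{\Gamma/t}+\Gamma/t,\tag{12}$$

$$\mathbb E\,q(\theta\cdot w)\le[q]\big(\tfrac32\sqrt t+\sqrt\Gamma\big),\tag{13}$$

$$\Gamma\le3K\beta^2\sqrt t+K^2\beta^4,\tag{14}$$

$$\Big\|\mathrm{Cov}\Big(\sum_ic_ig_i,w\Big)\Big\|^2\le2\sum_ic_i\|\mathrm{Cov}(g_i,w)\|^2+\eta(t)\sum_ic_i\mathrm{Var}\,g_i,\tag{15}$$

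where $\eta(t)=2(1+\sqrt K)^2\Gamma/t^2$.

*Proof:* For Lipschitz $g$, integration by parts gives

$$t\,\mathrm{Cov}(g,w)=\mathbb E\nabla g+\mathrm{Cov}(g,\nabla F),\tag{16}$$

and the last term has norm at most $\sqrt{\Gamma\,\mathrm{Var}\,g}$.

Take $g=\theta\cdot w$ and put $s^2=t\,\mathrm{Var}(\theta\cdot w)$. Then $s^2\le1+s\sqrt{\Gamma/t}$. Hence $s\le1+\sqrt{\Gamma/t}$, and substituting this back gives (12).

Next let $H(u)=\int_0^1(1-v)q(u+v)\,dv$. It is Lipschitz, with $0\le H\le[q]$ and $q(u)=\int_u^{u+1}q-H'(u)$ almost everywhere. The standard deviation of $H(\theta\cdot w)$ is at most $[q]/2$, so (16) gives

$$|\mathbb EH'(\theta\cdot w)|\le\tfrac12[q]\big(s\sqrt t+\sqrt\Gamma\big)\le[q]\big(\tfrac12\sqrt t+\sqrt\Gamma\big).$$

Since $t\ge1$, this proves (13).

The derivative $\theta\cdot\nabla F=\sum_ic_i(\theta\cdot\theta_i)\phi_i'(\theta_i\cdot w)$ is itself a superposition in the same directions. By the definition of $K$ and (13),

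$$\mathrm{Var}(\theta\cdot\nabla F)\le K\sum_ic_i(\theta\cdot\theta_i)^2\,\mathbb E(\phi_i')^2\le K\beta^2\big(\tfrac32\sqrt t+\sqrt\Gamma\big).$$

Take the supremum over $\theta$ and $z$, and use $K\beta^2\sqrt\Gamma\le(\Gamma+K^2\beta^4)/2$, to get (14).

For (15) put $g=\sum_ic_ig_i$, $A=\sum_ic_i\|\mathrm{Cov}(g_i,w)\|^2$ and $B=\sum_ic_i\mathrm{Var}\,g_i$. The vector $\mathrm{Cov}(g_i,w)$ need not be parallel to $\theta_i$, but $\mathbb E\nabla g_i$ is. So (6), followed by (16) for each $g_i$, gives

$$\|\mathbb E\nabla g\|\le\Big(\sum_ic_i\|\mathbb E\nabla g_i\|^2\Big)^{1/2}\le t\sqrt A+\sqrt{\Gamma B}.$$

Now apply (16) to $g$, whose variance is at most $KB$. We get $\|\mathrm{Cov}(g,w)\|\le\sqrt A+(1+\sqrt K)\sqrt{\Gamma B}/t$, and squaring gives (15). ∎

We connect different values of $t$ by observing $w$ in noise [12], [13]. Draw $w\sim\mu_{s,z}$, and for $t\ge s$ put $Z_t=z+(t-s)w+B_{t-s}$, where $(B_u)$ is an independent Brownian motion. Given the observations up to time $t$, the law of $w$ is $\mu_{t,Z_t}$. We mark its moments by the subscript $t$. For bounded $g$, the filtering equation reads

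$$d\,\mathbb E_tg=\mathrm{Cov}_t(g,w)\cdot d\tilde B_t\tag{17}$$

for a Brownian motion $\tilde B$. Since $Z_t/t\to w$, the martingale $\mathbb E_tg$ converges to $g(w)$. Therefore

$$\mathrm{Var}_{s,z}\,g=\int_s^\infty\mathbb E\|\mathrm{Cov}_t(g,w)\|^2\,dt.\tag{18}$$

*Lemma 6:* For all $t\ge1$ and all $z$,

$$K(t)\le3,\qquad\Gamma(t)\le10\beta^2\sqrt t,\qquad\eta(t)\le\tfrac16t^{-3/2},\tag{19}$$

$$\mathrm{Cov}_{t,z}(w)\preceq\big(t^{-1}+4\beta t^{-5/4}\big)I.\tag{20}$$

*Proof:* Let $\mathcal I(s)=\int_s^\infty\eta(t)\,dt$. As $K$ and $\Gamma$ are bounded, $\mathcal I$ is finite and continuous and tends to zero. Integrate (15) along the observation process. Using (18) on both sides, together with $\mathbb E\,\mathrm{Var}_t\,g_i\le\mathrm{Var}_{s,z}\,g_i$, we obtain

$$K(s)\le2+\mathcal I(s).$$

Suppose $\mathcal I(s)\le1$. Then for all $t\ge s$ we have $K(t)\le3$, so (14) gives $\Gamma(t)\le10\beta^2\sqrt t$, and so $\eta(t)\le150\beta^2t^{-3/2}=t^{-3/2}/6$. It follows that $\mathcal I(s)\le1/3$.

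Thus $\mathcal I$ takes no value in $(1/3,1]$, and by continuity $\mathcal I(1)\le1/3$. This proves (19), and (20) follows from (12). ∎

The next lemma is the entropy argument of [16], which we include for completeness.

*Lemma 7:* Let $\mathrm{KL}(\nu\|\mu)<\infty$. Draw $w\sim\nu$, put $Z_t=(t-1)w+B_{t-1}$, and let $\nu_t$ be the law of $w$ given $Z_t$. Then $\mathcal H(t)=\mathbb E\,\mathrm{KL}(\nu_t\|\mu_{t,Z_t})$ satisfies

$$\mathcal H(T)\ge\mathrm{KL}(\nu\|\mu)/(2T),\qquad T\ge1.\tag{21}$$

*Proof:* Let $m_t$ be the difference of the means of $\nu_t$ and $\mu_{t,Z_t}$. By the chain rule, $\mathcal H(1)-\mathcal H(T)$ is the divergence between the laws of the observations under $\nu$ and under $\mu$. By Girsanov's theorem it equals $\frac12\int_1^T\mathbb E\|m_t\|^2dt$.

Let $\sigma_t^2$ be the coefficient in (20). That bound holds for every exponential tilt of $\mu_{t,z}$, so the log-Laplace transform of $\mu_{t,z}$ has Hessian at most $\sigma_t^2I$. The variational formula for divergence then gives $\|m_t\|^2\le2\sigma_t^2\,\mathrm{KL}(\nu_t\|\mu_{t,Z_t})$. Hence $\mathcal H'\ge-\sigma_t^2\mathcal H$. Finally $\exp\int_1^T\sigma_t^2dt\le Te^{16\beta}\le2T$. ∎

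*Proof of Proposition 4:* Inequalities (8) and (10) follow from (19) and (13) at $t=1$.

For (9) we may assume, by mollifying, that the $g_i$ are Lipschitz. Run the observation process from $\mu$. As in proofs of hypercontractivity, we let the exponent move with time. Put

$$\lambda_t=2+t^{-1/2},\qquad h_i=\frac{e^{\lambda_tg_i}}{\mathbb E_te^{\lambda_tg_i}},\qquad S_t=\frac1{\lambda_t}\sum_ic_i\log\mathbb E_te^{\lambda_tg_i}.$$

By (17) and Itô's formula, the drift of $e^{S_t}$ is $e^{S_t}/(2\lambda_t^2)$ times

$$\Big\|\mathrm{Cov}_t\Big(\sum_ic_ih_i,w\Big)\Big\|^2-\lambda_t\sum_ic_i\|\mathrm{Cov}_t(h_i,w)\|^2-t^{-3/2}\sum_ic_i\,\mathbb E_t(h_i\log h_i).\tag{22}$$

Since $\lambda_t\le3$ we have $h_i\le e<3$. On $[0,3]$ we have $h\log h-h+1\ge(h-1)^2/6$, so $\mathbb E_t(h_i\log h_i)\ge\frac16\mathrm{Var}_t\,h_i$. By (15), (19) and $\lambda_t\ge2$, expression (22) is at most zero.

Thus $e^{S_t}$ is a bounded supermartingale. It starts at the right side of (9) and converges to $\exp\{\sum_ic_ig_i(w)\}$. This proves (9).

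For (11), first suppose that $\nabla^2F\preceq aI$ for some finite $a$. For $T>a$, the Bakry–Émery criterion [2] applied to $\mu_{T,z}$, with $\nu=h\mu$, gives

$$\mathcal H(T)\le\frac{\mathbb E_\mu(\|\nabla h\|^2/h)}{2(T-a)}.$$

Combine this with (21) and let $T\to\infty$. In general, mollify the $\phi_i$. This preserves (7), bounds the second derivatives, and changes $F$ by a uniformly small amount, so (11) passes to the limit. ∎

## V. GIBBS SAMPLING WITH A CORRECTION

We sample from $\mu$ by a Gibbs sampler with one normal auxiliary vector. A rough remainder is then restored by resampling.

*Lemma 8:* Let $F$ be as in Section IV, with Lipschitz constant at most $\ell$, where $\ell\ge1$. Let $r(w)=\sum_ic_ir_i(\theta_i\cdot w)$ with $|r_i|\le1/12$, and put $\mathcal V=24\sum_ic_i[r_i^2]$. Given an upper bound $\bar{\mathcal V}$ on $\mathcal V$, the density $\pi\propto e^{F+r}p_0$ can be sampled within total variation distance $\epsilon$ in $\mathrm{poly}(n,d,\ell,1/\epsilon)\,e^{2\bar{\mathcal V}}$ operations.

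*Proof:* Put $T=1+(d+1)\ell^2$ and start from $w\sim p_0$. One Gibbs step draws $z$ from Normal$((T-1)w,(T-1)I)$, and then a new $w$ from $\mu_{T,z}$.

If the current law is $\nu$, the divergence of the law of $z$ from its stationary law is $\mathcal H(1)-\mathcal H(T)$. By (21) and data processing, each step therefore multiplies the divergence from $\mu$ by at most $1-1/(2T)$. Initially

$$\mathrm{KL}(p_0\|\mu)=\log\mathbb E_0e^{F-\mathbb E_0F}\le\ell^2/2$$

by Gaussian concentration. By Pinsker's inequality, $O(T\log(2\ell/\epsilon'))$ steps give total variation error $\epsilon'$.

To draw exactly from $\mu_{T,z}$, put $m=z/T$, propose $w$ from Normal$(m,I/(T-\ell^2))$, and accept with probability

$$\exp\{F(w)-F(m)-\tfrac12-\tfrac12\ell^2\|w-m\|^2\}.$$

This lies between $\exp\{-1-\ell^2\|w-m\|^2\}$ and $1$. By Jensen's inequality the acceptance rate is at least $e^{-2}$.

Now let $\omega=d\pi/d\mu$. Apply (9) to $g_i=2(r_i-\mathbb E_\mu r_i)$. Using Jensen's inequality, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and (10), we get

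$$\mathbb E_\mu\omega^2\le\mathbb E_\mu e^{2(r-\mathbb E_\mu r)}\le\exp\Big\{12\sum_ic_i\mathrm{Var}_\mu\, r_i\Big\}\le e^{\mathcal V}.\tag{23}$$

Draw $N$ independent points from $\mu$ and select one with probability proportional to $e^{r}$. By Jensen's inequality, the selected point has density at least $N\omega/(\omega+N-1)$ with respect to $\mu$. Its distance from $\pi$ is thus at most

$$\mathbb E_\mu\frac{\omega(\omega-1)_+}{\omega+N-1}\le\frac{e^{\mathcal V}}N.$$

Take $N=\lceil3e^{\bar{\mathcal V}}/\epsilon\rceil$, and produce the $N$ points by independent Gibbs runs with $\epsilon'=\epsilon/(3N)$. Stopping the computation at $3/\epsilon$ times the bound on its expected length adds an error of at most $\epsilon/3$. ∎

*Proof of Theorem 1:* By rescaling $\gamma$ we may take $V=1$. Put $c_i=D/n$ and $b=\gamma/D$. Then (6) holds, $\sum_ic_i=D$, and

$$\gamma L(w)=\sum_ic_i\,b\tilde f_i(\theta_i\cdot w).$$

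If $\gamma\le1$ or $b\ge1/30$, draw from $p_0$ and accept with probability $e^{\gamma(L(w)-L(0)-1)}\ge e^{-2\gamma}$. This is enough, because in these cases $\gamma\le1+30^3\gamma^4/D^3$.

Otherwise put $h=900b^2$. Let $\phi_i$ be the piecewise linear interpolant of $b\tilde f_i$ at the points $h\mathbb Z$, and let $r_i=b\tilde f_i-\phi_i$. If $V_j$ is the variation of $b\tilde f_i$ on the $j$th closed cell, then $|\phi_i'|\le V_j/h$ and $|r_i|\le V_j$ on that cell. Since $\sum_jV_j\le b$,

$$\int(\phi_i')^2\le\frac{b^2}h=\beta^2,\qquad\int r_i^2\le hb^2=900b^4,\qquad|r_i|\le b<\frac1{12}.$$

By (6), $\|\nabla F\|\le\sqrt D\,b/h\le D^{3/2}$. Lemma 8 now applies with $\bar{\mathcal V}=21600\,Db^4=21600\,\gamma^4/D^3$. ∎

*Proof of the upper bounds in Theorem 3:* Keep $c_i$ and $b$ as above. In (a) put $h=(30b)^{1/(1-\alpha)}$. If $h\ge1$ then $\gamma\le Dh^2$, and rejection from $p_0$ suffices. If $h<1$, interpolation with mesh $h$ gives $|\phi_i'|\le bh^{\alpha-1}=1/30$ and $|r_i|\le bh^\alpha=h/30$. Lemma 8 applies with $\ell=\sqrt D$ and $\bar{\mathcal V}=Dh^2$. In (b) take $\phi_i=b\tilde f_i$ and $r_i=0$. ∎

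*Remark 3:* For $\tanh$, signum and $\sin$ with rational data, the algorithm makes no essential use of exact real arithmetic. Every state $w$ is a combination of the normal draws with coefficients at most one. Every decision either compares a fresh uniform variable with a computed probability, or tests the sign of a conditionally normal variable. So working with polynomially many bits changes a decision only with negligible probability.

## VI. HARD SUPERPOSITIONS

We use the following known facts. There are constants $\Delta$ and $0<\tau<1$ for which it is NP-hard to find a cut of size at least $(1-\tau)\mathrm{OPT}$ in graphs of maximum degree at most $\Delta$, where $\mathrm{OPT}$ is the size of a maximum cut [23], [24]. The reductions in [23] have linear size. So under Gap-ETH, with a suitable $\tau$, this task needs randomized time $2^{\Omega(k)}$ on graphs with $k$ edges. We discard isolated vertices, leaving at most $2k$, and we recall that $\mathrm{OPT}\ge k/2$.

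*Proposition 9:* In each setting of Theorem 2 and Theorem 3(a) there is $c_0>0$ with the following property. Given integers $1\le\gamma\le d$ and such a graph with $1/c_0\le k\le c_0\kappa$, one can construct an instance in time $\mathrm{poly}(d)$. With probability at least $3/4$ over $w\sim p_\gamma$ for that instance, every $\hat w$ within distance 1 of $w$ yields, in polynomial time, a cut of size at least $(1-\tau)\mathrm{OPT}$.

*Proof:* We use an odd constant $R$, to be chosen large, and afterwards choose $c_0\le1/12$ small. Constants $C,c$ may depend on $\Delta,\tau,\alpha$, but not on $R$ or $c_0$. Since $\kappa\le d$, we have $k\le d/12$.

*The construction.* The graph will supply integer vectors $a_1,\dots,a_J\in\mathbb R^{d_0}$ with $J,d_0\le2k$ and $\sum_ja_ja_j^T\preceq2\Delta I$. Put

$$M=\lceil d/(4J)\rceil,\qquad m=2JM,\qquad\delta=1/\lceil\sqrt{4M\Delta}\,\rceil.$$

Then $m\ge d/2$ and $m+d_0\le d$. Split $w$ into $v\in\mathbb R^{d_0}$, $m$ auxiliary coordinates, and possibly some unused coordinates.

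Assign $2M$ auxiliary coordinates to each $j$, half with sign $\xi=1$ and half with $\xi=-1$. For such a coordinate, with basis vector $e$, include two labeled inputs

$$\big(r(e+\delta a_j),\ \xi\big),\qquad\big(r(e-\delta a_j),\ -\xi\big),\tag{24}$$

where the integer $r$ is given below. List each input $R$ times, $(R+1)/2$ times with the stated label and $(R-1)/2$ times with the opposite one. Thus $n=2mR$.

We have $r\le\|x_i\|\le\sqrt2\,r$. Over the $2m$ inputs (24), the sum of $xx^T/r^2$ is block diagonal, with nonzero blocks $2I$ and $4M\delta^2\sum_ja_ja_j^T\preceq2I$. Hence $D\ge m\ge d/2$.

Take $f_i=\rho\,y_i\psi$, with an amplitude $\rho\le1$ that equals 1 for the sigmoids, and put $b=\rho\gamma/n$. Then

$$\frac{\rho\gamma}{2Rd}\le b\le\frac1R.\tag{25}$$

For a standard normal $u$ let $X_s=\psi(r(u+s))-\psi(r(u-s))$, and let $X_s'$ be an independent copy. Integrating out two auxiliary coordinates of opposite signs contributes

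$$U(s)=\log\big(\mathbb Ee^{bX_s}\,\mathbb Ee^{-bX_s}\big)=\log\mathbb E\cosh\big(b(X_s-X_s')\big)$$

to the log density, at $s=\delta a_j\cdot v$. So under $p_\gamma$ the vector $v$ has density proportional to $e^{W(v)}p_0(v)$, where

$$W(v)=M\sum_{j=1}^JU(\delta a_j\cdot v).\tag{26}$$

*Sigmoids.* Take $r=\lceil\sqrt d\rceil$, so that the inputs are standardized. Orient the edges, and let $a_j\in\mathbb R^k$ be the signed incidence vector of vertex $j$. Their Gram matrix is the graph Laplacian, whose norm is at most $2\Delta$. For a vector $\sigma$ of signs put $A_\sigma=\sum_j\sigma_ja_j$. Then

$$\|A_\sigma\|^2=4\,\mathrm{cut}(\sigma),\qquad S(v):=\sum_j|a_j\cdot v|=\max_\sigma A_\sigma\cdot v.$$

For the signum, $U(s)=\log(1+4p(1-p)\sinh^2b)$ with $p=P(|u|<|s|)$. Put $\chi=4\sqrt{2/\pi}\,\sinh^2b$. Since $0\le\sqrt{2/\pi}\,|s|-p\le Cs^2$, we have for all $s$

$$\chi(|s|-Cs^2)\le U(s)\le\chi|s|.$$

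Replacing signum by $\tanh$ changes $X_s$ by at most $C/r$ in mean absolute value, because their difference is integrable. The derivative of $\cosh(bx)$ is at most $Cb^2$ in magnitude for $|x|\le4$. So $U$ changes by at most $Cb^2/r\le C\chi\delta$. With $\Lambda=M\chi\delta$, both sigmoids therefore satisfy

$$\Lambda S(v)-\tfrac12\zeta\|v\|^2-C\Lambda k\le W(v)\le\Lambda S(v)+C\Lambda k,\tag{27}$$

where $\zeta=Cb^2$. Choose $R$ so that $\zeta\le\tau/2$. From $M\ge d/(8k)$ and (25),

$$\Lambda\ge cb^2\sqrt M\ge cR^{-2}\sqrt{\kappa/k}.\tag{28}$$

Bounding $S(v)$ below by $A_\sigma\cdot v$ for a maximum cut $\sigma$ gives

$$\mathbb E_0e^W\ge e^{-C\Lambda k}(1+\zeta)^{-k/2}\exp\{2\Lambda^2\,\mathrm{OPT}/(1+\zeta)\}.$$

From $\hat w$ we read off the cut $\hat\sigma_j=\mathrm{signum}(a_j\cdot\hat v)$, breaking ties arbitrarily. Let $\mathcal B$ be the set of $v$ for which some $\hat v$ within distance 1 gives a cut smaller than $(1-\tau)\mathrm{OPT}$. For such a pair, $S(v)\le A_{\hat\sigma}\cdot v+4\sqrt k$, because every $A_\sigma$ has norm at most $2\sqrt k$. Summing over the at most $4^k$ possible $\hat\sigma$,

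$$\mathbb E_0\big(e^W1_{\mathcal B}\big)\le4^ke^{C\Lambda k}\exp\{2\Lambda^2(1-\tau)\mathrm{OPT}\}.$$

Dividing these bounds, $\mathcal B$ has probability at most $\exp\{C(1+\Lambda)k-\tau\Lambda^2k/2\}$. By (28) this is below $1/4$ when $c_0$ is small.

*Sinusoids.* Take $\psi=\sin$ and $r=1/\delta$, and let $\rho$ be a power of two between $r^{-\alpha}/4$ and $r^{-\alpha}/2$. The profiles then satisfy the condition of Theorem 3(a). When $\alpha=0$ we instead use $r=\lceil\sqrt d\rceil$ and $\delta=1/r$. For large $k$ this only decreases $\delta$, so the inputs are standardized.

Let $v$ have one coordinate for each vertex. For each edge $\{i,j\}$, include $e_i-e_j$ and $e_i+e_j$ among the vectors $a$. Their outer products sum to twice the degree matrix, as required.

Here $X_s=2\cos(ru)\sin(rs)$ is bounded, so $U(s)=(1+O(b^2))\,b^2\,\mathrm{Var}\,X_s$. Put $\Lambda=4Mb^2\,\mathrm{Var}(\cos ru)$. Since $\sin^2(v_i-v_j)+\sin^2(v_i+v_j)=1-\cos2v_i\cos2v_j$, we obtain

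$$|W(v)-\Lambda Q(v)|\le Cb^2\Lambda k,\qquad Q(v)=\sum_{\{i,j\}}(1-\cos2v_i\cos2v_j).$$

We have $\mathrm{Var}(\cos ru)=\frac12(1-e^{-r^2})^2\ge1/6$, and so

$$\Lambda\ge cR^{-2}M^{1-\alpha}(\gamma/d)^2\ge cR^{-2}(\kappa/k)^{1-\alpha}.$$

A maximum cut gives a point $v^*\in\{0,\pi/2\}^{d_0}$ with $Q(v^*)=2\,\mathrm{OPT}$. The box $\|v-v^*\|_\infty\le\tau/16$ has normal probability at least $e^{-Ck}$, and on it $Q\ge2\,\mathrm{OPT}-\tau k/4$. Hence under $p_\gamma$

$$P\{Q(v)\le2\,\mathrm{OPT}-\tau k/2\}\le\exp\{Ck+Cb^2\Lambda k-\tau\Lambda k/4\}.$$

This is below $1/4$ if $R$ is large and then $c_0$ is small.

The function $Q$ is $C\sqrt k$-Lipschitz. So outside this event, and for large $k$, we have $Q(\hat v)\ge2\,\mathrm{OPT}-3\tau k/4$. Now $Q/2$ is the multilinear extension of the cut size, evaluated at the numbers $\cos2\hat v_j$. Compute these to a small constant accuracy, and move them one at a time to $\pm1$ without decreasing the value. The resulting cut has size at least $\mathrm{OPT}-\tau k/2\ge(1-\tau)\mathrm{OPT}$. ∎

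*Proof of Theorem 2 and the lower bounds in Theorem 3:* Given a large graph with $k$ edges, take the least $d$ with $c_0\kappa(d)\ge k$, and run the sampler on the instance of Proposition 9. Each run gives a cut of size at least $(1-\tau)\mathrm{OPT}$ with probability at least $1/4$. We repeat a few times and keep the best cut.

If $\kappa\ge d^\epsilon$, then $d$ is polynomial in $k$, so a polynomial time sampler puts NP in BPP.

If $\kappa/\log d\to\infty$, then the minimality of $d$ and the condition $\gamma(d)\le2\gamma(d-1)$ give $\kappa(d)=O(k)$ and $\log d=o(k)$. A sampler with time $e^{c\kappa}$, for small enough $c$, then contradicts Gap-ETH.

For Theorem 3(b) no auxiliary coordinates are needed. Take the $J$ incidence vectors as inputs, with $f_j(u)=|u|/\Delta$ and $\gamma=\Lambda\Delta J$ for a large integer constant $\Lambda$. The profiles are 1-Lipschitz, and $D\ge J/(2\Delta)$ gives $\gamma\le2\Lambda\Delta^2D$. Since $\gamma L=\Lambda S$, inequality (27) holds with $W=\gamma L$, and the same argument recovers a nearly maximum cut. ∎

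*Remark 4:* For polynomially bounded gains $\gamma>d$, take $R$ to be an odd integer near a large constant times $\gamma/d$. Then $b$ is again of the order of a small constant. The proof for sigmoids goes through with $\kappa=d$ and $n=O(\gamma)$.

To summarize, ridge structure lets a sampler go far beyond log-concavity, and for standardized sigmoids the exponent $\gamma^4/d^3$ measures how far. The lower bounds concern sampling on the worst data, and the hard inputs come in nearly parallel pairs. We have not determined whether inputs drawn at random allow polynomial time sampling at gains of order $d$.
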